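# One Potential Suffices: A Short Convergence Proof for SeedFlood

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short, self-contained proof of the convergence theorem of Kim, Lee and Lee for SeedFlood, a decentralized zeroth-order method that operates in periodically refreshed random subspaces. The original proof bounds the drift of the iterates through a martingale decomposition and Grönwall's inequality. We show that no drift bound is needed: the theorem follows from one pathwise estimate for finite differences and a one-step inequality for an explicit quadratic potential. Under the same assumptions, this argument allows a larger stepsize, gives explicit constants, and removes a dimension factor from the heterogeneity term.

## 1 Introduction

SeedFlood [1] trains a model over a network by delivering every client's zeroth-order update to every other client. The updates lie in a shared random subspace, which is redrawn every $\tau$ steps. The main theorem of [1] bounds the average squared gradient norm independently of the network topology, with noise and heterogeneity terms that decay as $1/n$ in the number of clients.

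The difficulty comes from reusing the subspace. After one step the iterate depends on the subspace, so isotropy can be applied only to gradients taken at the start of the period. Kim, Lee and Lee therefore estimate how far the iterates move from that point. They bound bias and noise separately, unroll the recursion into a signal and a martingale, and apply Grönwall's inequality. They then insert the resulting drift bound twice into a descent inequality and absorb the terms cubic in the stepsize. This is done for one client and then adapted to $n$ clients [1, Appendices E and F].

Our proof follows the quadratic upper model of the objective, with a curvature that starts at twice the required value and decreases linearly over the period. At each step, the decrease in curvature pays for every error caused by the displacement. The size of the displacement is never estimated.

The contributions are as follows.

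- <u>Short proof</u>: Two lemmas, each about a single step, give the theorem for all $n$ at once. No result of [1] is used.
- <u>Full strength</u>: The original bound follows with explicit constants, and its first stepsize condition can be dropped.
- <u>Sharper heterogeneity term</u>: For $d_1\times d_2$ parameters and $q$ subspace coordinates, a factor $16d_1d_2/q$ disappears.

## 2 Background

### 2.1 Optimization in reused random subspaces

LOZO [2] and SubZero [3] analyze a period of zeroth-order updates as optimization over a coefficient matrix, and [1] takes the same view. For first-order federated training, FedSLoP [4] also proceeds through a drift lemma and a one-round descent inequality. Randomized subspace optimization [5], developed further in [6], instead assumes that a proximal subproblem is solved to a prescribed accuracy in each subspace. SeedFlood's inner loop has neither a proximal term nor such an accuracy requirement. To our knowledge, the proof in [1] is the only earlier proof of the theorem considered here.

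We keep the coefficient-space view. We also keep the idea of [1, Lemma 6] to measure minibatch noise at the start of the period, where it is independent of the subspace.

### 2.2 Potentials with decreasing weights

Reddi et al. [7] analyze nonconvex SVRG by adding to the objective a decreasing multiple of the squared distance from the start of the epoch. Karimireddy et al. [8] use a similar device for local updates. Our potential adapts this idea: it replaces the objective by its linearization at the start of the period and lets the weight decrease linearly. Handling a biased gradient by polarization is also standard; see, for example, [9].

## 3 Method

The proof has two components. Fix a period that starts at $X$, and write its iterates as $X+UB_sV^\top$ with $B_0=0$. Let $h$ be the gradient of the objective with respect to $B$ at $B=0$, and let $\widetilde L$ be the smoothness constant in $B$.

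### 3.1 Comparing before averaging

A client's message is one random entry of a full matrix of central differences. We compare this whole matrix with the gradient at $B=0$ *on the same minibatch*. Smoothness bounds their difference pathwise. This one comparison controls both the bias and the variance, and it treats minibatch noise and heterogeneity together.

### 3.2 Paying for displacement with curvature

Define

$$
\Phi_s:=\langle h,B_s\rangle+\lambda_s\|B_s\|^2,
\qquad
\lambda_s:=\widetilde L\Big(1-\frac{s}{2\tau}\Big),
\qquad 0\le s\le\tau. \tag{1}
$$

Then $\Phi_0=0$, and $\Phi_\tau$ is the usual smoothness bound on the change in the objective over the period. Lowering the weight gains $\widetilde L\|B_s\|^2/(2\tau)$ at each step. With stepsize $\eta$, the errors due to displacement will total at most $6\widetilde L^2\eta\|B_s\|^2/q$. The gain covers them once $\eta\widetilde L\le q/(12\tau)$.

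## 4 Theoretical Analysis

This section states the result. Appendix A contains the complete proof.

**Setup.** Norms and inner products are Frobenius, except for the operator norm $\|\cdot\|_2$. For $X\in\mathbb R^{d_1\times d_2}$, let $f_i(X):=\mathbb E_{\xi\sim\mathcal D_i}F_i(X;\xi)$ and $f:=\frac1n\sum_{i=1}^n f_i$. Let $q:=r_1r_2$, and let $E_1,\dots,E_q$ be the standard basis of $\mathbb R^{r_1\times r_2}$.

Under exact flooding, all clients apply the same averaged update. Fix $X^{(0)}$ and $\eta,\epsilon>0$. Period $k$ draws $U_k\in\mathbb R^{d_1\times r_1}$ and $V_k\in\mathbb R^{d_2\times r_2}$, sets $B_{k,0}=0$, and computes, for $s=0,\dots,\tau-1$,

$$
\begin{aligned}
G_{i,k,s}(B)&:=F_i\big(X^{(k)}+U_kBV_k^\top;\xi_{i,k,s}\big),\\
a_{i,k,s}&:=\frac{G_{i,k,s}(B_{k,s}+\epsilon E_{J_{i,k,s}})-G_{i,k,s}(B_{k,s}-\epsilon E_{J_{i,k,s}})}{2\epsilon},\\
B_{k,s+1}&:=B_{k,s}-\frac\eta n\sum_{i=1}^n a_{i,k,s}E_{J_{i,k,s}}.
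\end{aligned} \tag{2}
$$

It ends at $X^{(k+1)}:=X^{(k)}+U_kB_{k,\tau}V_k^\top$. The assumptions are those of [1].

**Assumption 1 (Clients).** Every $F_i(\cdot;\xi)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $f\ge f^\star$. For all $i$ and $X$, we have $\mathbb E_\xi\nabla F_i(X;\xi)=\nabla f_i(X)$ and

$$
\mathbb E_\xi\|\nabla F_i(X;\xi)-\nabla f_i(X)\|^2\le\frac{\sigma^2}{b},
\qquad
\frac1n\sum_{i=1}^n\|\nabla f_i(X)-\nabla f(X)\|^2\le\zeta^2.
$$

**Assumption 2 (Subspaces).** The columns of $U_k$ and $V_k$ are drawn independently and uniformly from the spheres of radii $\sqrt{d_1}$ and $\sqrt{d_2}$, respectively. The draw is conditioned on $\|U_k\|_2\le\rho_U:=2\sqrt{d_1}$ and $\|V_k\|_2\le\rho_V:=2\sqrt{d_2}$.

**Assumption 3 (Sampling).** The pairs $(U_k,V_k)$, the minibatches $\xi_{i,k,s}\sim\mathcal D_i$ and the coordinates $J_{i,k,s}\sim\mathrm{Unif}\{1,\dots,q\}$ are mutually independent.

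Write $T:=K\tau$, $\Delta_0:=f(X^{(0)})-f^\star$ and $\widetilde L:=L\rho_U^2\rho_V^2$.

**Theorem 1 (Convergence with explicit constants).** *Under Assumptions 1–3, if $\eta\widetilde L\le\min\{q/(12\tau),\,n/8\}$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^{(k)})\|^2
\le\frac{4\Delta_0}{\eta T}
+\frac{8\widetilde L\eta}{n}\Big(\frac{\sigma^2}{b}+\zeta^2\Big)
+2\widetilde L^2\epsilon^2. \tag{3}
$$

**Corollary 1 (Theorem 1 of [1]).** *Let $c_1=1/2$, $c_2\ge3$ and $a_\sigma=a_\zeta=a_\epsilon=8$. Put $\widetilde\zeta^2:=\rho_U^2\rho_V^2\zeta^2$ and $c_\delta:=\sqrt q\,\widetilde L/2$. Under Assumptions 1–3, if $c_2\eta\widetilde L(\tau/q+1/n)\le c_1/2$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^{(k)})\|^2
\le\frac{2\Delta_0}{c_1\eta T}
+a_\sigma\widetilde L\eta\frac{\sigma^2}{nb}
+a_\zeta\widetilde L\eta\frac{\widetilde\zeta^2}{qn}
+a_\epsilon\frac{c_\delta^2}{q}\Big[1+\widetilde L\eta\Big(\frac\tau q+\frac1n\Big)\Big]\epsilon^2.
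$$

The constants in [1, Lemmas 8 and 9] satisfy $c_1=1/2$ and $c_2\ge4e$, so the corollary covers every stepsize admitted there. It does not need the additional hypothesis $32\eta^2\widetilde L^2(\tau^2/q^2+\tau/(nq))\le1$ of [1]. Moreover, (3) has $\zeta^2$ where the original bound has $\widetilde\zeta^2/q=16d_1d_2\zeta^2/q$.

## 5 Limitation

**Scope of the model.** Like the theorem of [1], our result concerns a single parameter matrix, sphere-normalized bases and exact flooding. It measures stationarity at the start of each period. We do not analyze the layerwise Gaussian implementation or delayed flooding, and we have not optimized the constants.

## 6 Conclusion

The convergence of SeedFlood reduces to a calculation about one step. A pathwise comparison gives the moments of the update, and the decreasing curvature in (1) cancels their dependence on the displacement. Summing over steps then gives the theorem.

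## Appendix A. Convergence Analysis

In Sections A.1–A.3, we fix a period, condition on all earlier periods and drop the index $k$. Thus $X:=X^{(k)}$ is deterministic. We write $\mathbb E_s$ for expectation conditional also on $U$, $V$ and the samples of the steps before $s$.

### A.1 Basic identities

**Smoothness.** Both $B\mapsto UBV^\top$ and its adjoint $M\mapsto U^\top MV$ have norm at most $\rho_U\rho_V$. Hence, for any $L$-smooth $\phi$, the function $B\mapsto\phi(X+UBV^\top)$ is $\widetilde L$-smooth, with gradient $U^\top\nabla\phi(X)V$ at $0$. This applies to each $F_i(\cdot;\xi)$, and to $f$, which is $L$-smooth by averaging.

**Isotropy.** The conditioning in Assumption 2 constrains $U$ and $V$ separately, so they remain independent. It also preserves the invariance of their laws under left multiplication by orthogonal matrices. Hence $\mathbb E[UU^\top]$ and $\mathbb E[VV^\top]$ are multiples of the identity, and taking traces identifies them as $r_1I$ and $r_2I$. For every fixed $M$, therefore,

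$$
\mathbb E\|U^\top MV\|^2=\mathbb E\operatorname{tr}(M^\top UU^\top MVV^\top)=q\|M\|^2. \tag{4}
$$

### A.2 Estimator moments

Let $Z_s:=\frac1n\sum_i a_{i,s}E_{J_{i,s}}$, so that $B_{s+1}=B_s-\eta Z_s$. Put

$$
h:=U^\top\nabla f(X)V,\qquad
m_s:=q\,\mathbb E_sZ_s,\qquad
\nu^2:=\frac{\sigma^2}{b}+\zeta^2,\qquad
R_s:=2\widetilde L^2\|B_s\|^2+\frac q2\widetilde L^2\epsilon^2.
$$

**Lemma 1 (Bias and variance).** *For $0\le s<\tau$,*

$$
\|m_s-h\|^2\le R_s,
\qquad
\mathbb E\Big\|Z_s-\frac{m_s}{q}\Big\|^2\le\frac2n\Big(\|\nabla f(X)\|^2+\nu^2+\frac{\mathbb ER_s}{q}\Big).
$$

*Proof.* For client $i$, define

$$
A_i:=\sum_{j=1}^q\frac{G_{i,s}(B_s+\epsilon E_j)-G_{i,s}(B_s-\epsilon E_j)}{2\epsilon}E_j,
\qquad
H_i:=\nabla G_{i,s}(0)=U^\top\nabla F_i(X;\xi_{i,s})V.
$$

The $j$th entry of $A_i$ is the average of $\partial_jG_{i,s}(B_s+tE_j)$ over $t\in[-\epsilon,\epsilon]$, so it lies within $\widetilde L\epsilon/2$ of $\partial_jG_{i,s}(B_s)$. Since also $\|\nabla G_{i,s}(B_s)-H_i\|\le\widetilde L\|B_s\|$, we have the pathwise bound

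$$
\|A_i-H_i\|^2\le\Big(\frac{\sqrt q}{2}\widetilde L\epsilon+\widetilde L\|B_s\|\Big)^2\le R_s. \tag{5}
$$

The message $a_{i,s}E_{J_{i,s}}$ keeps one independent, uniformly chosen entry of $A_i$. Its conditional mean is therefore $\mathbb E_sA_i/q$, and its conditional second moment is $\mathbb E_s\|A_i\|^2/q$. By unbiasedness, $m_s-h=\frac1n\sum_i\mathbb E_s[A_i-H_i]$. Jensen's inequality and (5) give the first claim.

The $n$ messages are conditionally independent, so their conditional variances add. Using (5) again,

$$
\mathbb E\Big\|Z_s-\frac{m_s}{q}\Big\|^2
\le\frac1{n^2q}\sum_i\mathbb E\|A_i\|^2
\le\frac2n\Big(\frac1{nq}\sum_i\mathbb E\|H_i\|^2+\frac{\mathbb ER_s}{q}\Big).
$$

Since $\xi_{i,s}$ is independent of $(U,V)$, identity (4) and Assumption 1 give

$$
\frac1{nq}\sum_i\mathbb E\|H_i\|^2
=\frac1n\sum_i\mathbb E\|\nabla F_i(X;\xi_{i,s})\|^2
\le\|\nabla f(X)\|^2+\nu^2.\qquad\square
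$$

By induction from $B_0=0$, these bounds also show that every $B_s$ is square-integrable.

### A.3 One-step descent

**Lemma 2 (Descent of the potential).** *Under the stepsize condition of Theorem 1, the potential (1) satisfies, for $0\le s<\tau$,*

$$
\mathbb E[\Phi_{s+1}-\Phi_s]\le-\frac\eta4\|\nabla f(X)\|^2+C,
\qquad
C:=\frac{2\widetilde L\eta^2}{n}\nu^2+\frac\eta2\widetilde L^2\epsilon^2.
$$

*Proof.* Write $B=B_s$, $m=m_s$ and $\lambda=\lambda_{s+1}\in[\widetilde L/2,\widetilde L]$. Expanding $B_{s+1}=B-\eta Z_s$ in (1) gives

$$
\mathbb E_s\Phi_{s+1}-\Phi_s
=-\frac{\widetilde L}{2\tau}\|B\|^2
+\frac\eta q\Big[\frac{\lambda\eta}{q}\|m\|^2-\langle h+2\lambda B,m\rangle\Big]
+\lambda\eta^2\,\mathbb E_s\Big\|Z_s-\frac mq\Big\|^2.
$$

Since $\lambda\eta/q\le1/4$, the bracket is at most

$$
\tfrac14\|m\|^2-\langle h+2\lambda B,m\rangle
=-\tfrac12\|h\|^2+\tfrac12\|m-h\|^2+4\lambda^2\|B\|^2-\big\|\tfrac12m+2\lambda B\big\|^2.
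$$

Drop the last square and take expectations. By (4), $\mathbb E\|h\|^2=q\|\nabla f(X)\|^2$. With Lemma 1 and $\lambda\le\widetilde L$, we obtain

$$
\begin{aligned}
\mathbb E[\Phi_{s+1}-\Phi_s]
\le{}&-\Big(\frac12-\frac{2\widetilde L\eta}{n}\Big)\eta\|\nabla f(X)\|^2+\frac{2\widetilde L\eta^2}{n}\nu^2\\
&+\Big(\frac12+\frac{2\widetilde L\eta}{n}\Big)\frac\eta q\,\mathbb ER_s
+\Big(\frac{4\widetilde L^2\eta}{q}-\frac{\widetilde L}{2\tau}\Big)\mathbb E\|B\|^2.
\end{aligned}
$$

Because $\eta\widetilde L\le n/8$, the first parenthesis is at least $1/4$ and the second is at most $1$. Substituting the definition of $R_s$ leaves

$$
\mathbb E[\Phi_{s+1}-\Phi_s]
\le-\frac\eta4\|\nabla f(X)\|^2+C
+\Big(\frac{6\widetilde L^2\eta}{q}-\frac{\widetilde L}{2\tau}\Big)\mathbb E\|B\|^2.
$$

The last term is nonpositive because $\eta\widetilde L\le q/(12\tau)$. $\square$

### A.4 Global convergence

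*Proof of Theorem 1.* In period $k$, the $\widetilde L$-smoothness of $B\mapsto f(X+UBV^\top)$ gives

$$
f(X^{(k+1)})-f(X^{(k)})\le\langle h,B_\tau\rangle+\frac{\widetilde L}{2}\|B_\tau\|^2=\Phi_\tau-\Phi_0.
$$

Sum Lemma 2 over $s$ and average over the earlier periods to get

$$
\mathbb E\big[f(X^{(k+1)})-f^\star\big]+\frac{\eta\tau}{4}\mathbb E\|\nabla f(X^{(k)})\|^2
\le\mathbb E\big[f(X^{(k)})-f^\star\big]+\tau C.
$$

All terms are nonnegative, and they are finite by induction on $k$. Summing over $k<K$ and dividing by $\eta T/4$ yields (3). $\square$

*Proof of Corollary 1.* The hypothesis gives $\eta\widetilde L(\tau/q+1/n)\le1/12$, so Theorem 1 applies. By Section A.1, $r_1=\|\mathbb E[UU^\top]\|_2\le\rho_U^2$, and likewise $r_2\le\rho_V^2$. Hence $\zeta^2\le\widetilde\zeta^2/q$. Finally, $4=2/c_1$ and $2\widetilde L^2=8c_\delta^2/q$, so each term of (3) is at most the corresponding term of the corollary. $\square$
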